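# Global *F* measure maximization in subexponential time via maximum likelihood with induced features

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted maximum likelihood can steer a maximum entropy classifier towards a chosen precision/recall trade-off, but only by local search. We study the global problem, with no assumption on the distribution of the data and no bound on the parameters. For $N$ binary attributes we give an algorithm that runs in time $2^{O(N/\log\log N)}$ and builds a single maximum entropy model on induced features. Its acceptance thresholds match the $F_\beta$ measure of the best linear classifier up to a negligible error, for all trade-offs at once. To our knowledge no $2^{o(N)}$ algorithm was known even for accuracy, that is, for distribution-free agnostic learning of halfspaces on the hypercube. The same running time suffices to compete with neural networks of $N^{0.99}$ units and with intersections of $N^{1.99}$ halfspaces. For attributes in $\{0,\dots,B\}$ we locate the boundary: if learning with errors is exponentially hard, then subexponential time is possible exactly when $B=N^{o(1)}$. Under the exponential time hypothesis, no method that only changes the weights of the examples is subexponential.

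## 1 Introduction and related work

Classifiers for rare classes are usually judged by precision and recall, combined into

$$F_\beta=\big(\beta/\text{Precision}+(1-\beta)/\text{Recall}\big)^{-1}.$$

In text analysis the classifier is often a maximum entropy model on binary attributes, and there is little reason to believe that the model is correct. Its maximum likelihood fit can then be far from the best $F_\beta$ that a linear classifier achieves.

Dimitroff et al. (2015) showed that a maximizer of the expected $F_\beta$ measure is a weighted maximum likelihood estimator, and derived an ascent algorithm with adaptive weights. They observed that an acceptance threshold only translates the separating hyperplane, whereas weights can also rotate it. They left the search for the global maximum to future work.

With $N$ binary attributes one can always match the global maximum in time about $2^N$, by estimating the class probability at every point of the hypercube. The main statement of this article is that exponential time is not needed. **For every distribution, time $2^{O(N/\log\log N)}$ suffices to build a maximum entropy model whose thresholds are as good as all linear classifiers.** The error and the frequency of the positive class may both be as small as $2^{-N^{0.99}}$. The model uses additional features, which the algorithm induces from the data. The result concerns worst-case complexity: the sample size is also subexponential, and we do not propose the algorithm for practical use.

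The article is organized as follows. Sections 2 and 3 introduce the model and the trade-off. Section 4 states the main theorem and derives its consequences. Section 5 constructs the features. Section 6 gives the algorithm, completes the proof and treats class-wise weights. Section 7 proves two lower bounds, and Sect. 8 concludes.

**Related work** Jansche (2005) maximizes the expected $F$ measure by gradient ascent, and Joachims (2005) optimizes a convex bound. Parambath et al. (2014) and Koyejo et al. (2014) reduce $F$ measure maximization to cost-sensitive classification, a reduction that we use. For linear classifiers the remaining task is agnostic learning of halfspaces.

Under standard assumptions this task has no polynomial-time algorithm, even if the output may be nonlinear (Daniely 2016; Tiegel 2023). Positive results restrict the distribution (Kalai, Klivans et al. 2008; Zheng 2026) or take time exponential in the norm of the parameters (Shalev-Shwartz et al. 2011). Without such restrictions, polynomial regression gives no subexponential bound, since majority has approximate degree $\Omega(N)$ (Paturi 1992). Subexponential agnostic algorithms are known for disjunctions (Kalai, Klivans et al. 2008; Diakonikolas et al. 2025). Alman et al. (2026) learn functions of $t$ halfspaces over $\mathbb R^N$ in time $2^{\sqrt N(\log N)^{O(t)}}$. That is faster than our bound for constant $t$, but it assumes noiseless labels and is subexponential only for $t=O(\log N/\log\log N)$.

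The closest work in technique is that of Kalai, Mansour and Verbin (2008). They combine the block elimination of Blum et al. (2003) with boosting, and learn parities agnostically under any distribution in time $2^{O(N/\log N)}$. Kabanets et al. (2020) extend this to formulas over parities by means of approximate degree. We run the elimination over the integers, where it detects all real frequencies at once and therefore reaches halfspaces. Integer entries grow during elimination, which we offset with shrinking blocks. Unequal blocks and the exponent $N/\log\log N$ appear in Kirchner and Fouque (2015), for learning with errors with a binary secret.

Three further ingredients are known. The Fourier expansion of a halfspace along its normal is classical and is used, for example, by Gopalan et al. (2015). Feature induction goes back to Della Pietra et al. (1997). The passage from calibration and small residual correlations to optimal decisions is due to Gopalan et al. (2023).

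## 2 The maximum entropy model

The attributes take values in $\mathcal X=\{0,\dots,B\}^N$, where $1\le B\le N$. The binary case is $B=1$. Examples $(x,y)$ are drawn independently from an arbitrary distribution $P$ on $\mathcal X\times\{0,1\}$ with $\nu=P(y=1)>0$. We write $\mathbb E$ for expectation under $P$ and $\hat{\mathbb E}$ for the average over a training set. The symbol $\log$ denotes the binary logarithm.

Given features $g_j:\mathcal X\to\mathbb R$, a maximum entropy model assigns to class $1$ the probability

$$p(x)=\sigma(s(x)),\qquad s=\sum_j\lambda_jg_j,\qquad \sigma(t)=\frac1{1+e^{-t}}.$$

We call the model *linear* if $s$ is an affine function of $x$. A *halfspace* is a classifier $\mathbb 1[v(x)>0]$ with $v$ affine. Since $\mathcal X$ is finite, the complement of a halfspace is again a halfspace.

The average log-likelihood is $l(s)=\hat{\mathbb E}[ys-\ln(1+e^s)]$. It satisfies $l(0)=-\ln2$ and $l\le0$. Since $\sigma'\le1/4$, adding a feature $g$ with $|g|\le1$ gives

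$$l(s+\alpha g)\ \ge\ l(s)+\alpha\,\hat{\mathbb E}[(y-p)g]-\alpha^2/8. \tag{1}$$

Thus any feature that correlates with the residual $y-p$ increases the likelihood.

## 3 The precision/recall trade-off

A stochastic classifier is a function $h:\mathcal X\to[0,1]$, giving the probability of predicting class $1$. For $\beta\in[0,1)$ and $\tau\in[0,1]$ put

$$F_\beta(h)=\frac{\mathbb E[yh]}{\beta\,\mathbb E[h]+(1-\beta)\nu},\qquad U_\tau(h)=\mathbb E[(y-\tau)h].$$

For a deterministic $h$ the first quantity is the usual $F_\beta$ measure. For $h=p$ it is the expected $F_\beta$ measure of Dimitroff et al. (2015). It always lies in $[0,1]$. The second quantity is a cost-sensitive utility, and the error rate of $h$ equals $\nu-2U_{1/2}(h)$.

**Lemma 1** *Let $0\le F\le F_\beta(h)$, $\tau=\beta F$ and $\zeta\ge0$. If $U_\tau(h')\ge U_\tau(h)-\zeta$, then*

$$F_\beta(h')\ge F-\frac{\zeta}{(1-\beta)\nu}.$$

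*Proof* Every classifier $f$ satisfies

$$U_\tau(f)-(1-\beta)\nu F=\big(F_\beta(f)-F\big)\big(\beta\,\mathbb E[f]+(1-\beta)\nu\big).$$

The left side is nonnegative for $f=h$, hence at least $-\zeta$ for $f=h'$. The last factor on the right is at least $(1-\beta)\nu$. □

## 4 Achieving global *F* measure maximization via maximum likelihood

We first describe the classifiers with which we compete. For $f:\mathcal X\to\mathbb C$ define

$$\|f\|=\inf\Big\{\sum_j|c_j|\ :\ f(x)=\sum_jc_je^{\mathrm i\,\xi_j\cdot x}\ \text{ for all }x\in\mathcal X\Big\},$$

where the sums are finite and the frequencies $\xi_j\in\mathbb R^N$ are arbitrary. This is a norm. Multiplying two expansions shows that $\|ff'\|\le\|f\|\,\|f'\|$. Let $\mathcal C(K,\delta)$ be the set of stochastic classifiers $h$ for which some $f$ satisfies $\|f\|\le K$ and $\max_x|h(x)-f(x)|\le\delta$.

For a model $p$ write $h_\tau=\mathbb 1[p>\tau]$.

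**Theorem 1** *Let $K\ge1$ and $0<\delta\le1/2$, and suppose that $L=\log(NK/\delta)\le N/4$. Put*

$$\Gamma=\frac{N}{\ln\!\Big(1+\dfrac{\log(N/L)}{\log(2B)}\Big)}.$$

*There is a randomized algorithm which, given $N,B,K,\delta$ and examples from an arbitrary $P$, runs in time $2^{O(\Gamma)}$ and returns a maximum entropy model $p$ that can be evaluated in time $2^{O(\Gamma)}$. With probability at least $0.9$ both of the following hold.*

*(a) For all $\tau\in[0,1]$ and all $h\in\mathcal C(K,\delta)$, we have $U_\tau(h_\tau)\ge U_\tau(h)-7\delta$.*

*(b) For all $\beta\in[0,1)$, a threshold $\hat\tau$ that maximizes $F_\beta$ on the training set satisfies*

$$F_\beta(h_{\hat\tau})\ \ge\ \sup_{h\in\mathcal C(K,\delta)}F_\beta(h)-\frac{13\,\delta}{(1-\beta)\nu}.$$

We first sketch the *idea of the proof*.

Suppose that the current model is calibrated, and that some $h\in\mathcal C(K,\delta)$ beats its thresholds. Then the residual correlates with $h$, and hence with some exponential $e^{\mathrm i\xi\cdot x}$. We never look for $\xi$. Instead we subtract pairs of examples that agree on a block of attributes, and multiply their residuals. The block disappears, and the new correlation is at least the square of the old one. When no attributes are left, the exponential is the constant $1$, so the products of residuals have a positive mean. Tracing this bias back through the subtractions yields a feature that correlates with the original residual. By (1) the likelihood increases, which can happen only a bounded number of times.

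The proof is given in Sects. 5 and 6. The next proposition shows that the theorem applies to linear classifiers with arbitrary real parameters, and to much more.

**Proposition 1** *For $N\ge2$ there is $K_1=O(N\log N)$ with the following properties.*

*(i) Every halfspace and every linear maximum entropy model has norm at most $K_1$.*

*(ii) A decision tree of depth $t$ with halfspaces as tests has norm at most $(2K_1)^t$. This covers every Boolean function of $t$ halfspaces. It also covers every feed-forward network of $t$ threshold or rectified linear units whose output unit is a threshold.*

*(iii) A formula of binary AND and OR gates with $t$ leaves, each a halfspace, belongs to $\mathcal C(K,\delta)$ with $\log K=O\big(\sqrt t\,\log(1/\delta)\log(tK_1)\big)$.*

*Proof* (i) Let $h$ be a halfspace. Consider the affine functions $v$ with $v\ge1$ where $h=1$ and $v\le-1$ where $h=0$. Their coefficients form a nonempty polyhedron. It has a vertex, because the vectors $(x,1)$ span $\mathbb R^{N+1}$. Apply Cramer's rule at a vertex and multiply by the absolute value of the determinant. This gives such a $v$ with integer coefficients of size at most $(N+1)!\,B^{N+1}$. Hence

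$$|v(x)|\le V:=(N+1)\,(N+1)!\,B^{N+2}\quad\text{on }\mathcal X.$$

Let $q=2V+1$. Then $h(x)=1$ exactly when $v(x)\bmod q\in\{1,\dots,V\}$. Fourier expansion on $\mathbb Z_q$ gives

$$h(x)=\sum_{|j|\le V}c_j\,e^{2\pi\mathrm i\,jv(x)/q}.$$

Here $|c_0|\le1$. For $j\ne0$, summing a geometric series gives $|c_j|\le1/(q|\sin(\pi j/q)|)\le1/(2|j|)$. Therefore

$$\|h\|\le K_1:=2+\ln V=O(N\log N).$$

A linear model satisfies $p=\int_0^1\mathbb 1[p>\tau]\,d\tau$. It is thus a convex combination of halfspaces and obeys the same bound.

(ii) The tree is a sum of at most $2^t$ products of at most $t$ halfspaces. In a network, process the units in topological order. Once the signs of the inputs to the earlier units are known, the input to the next unit is affine in $x$. The network is therefore such a tree.

(iii) A formula with $t$ leaves, as a function of its leaves, is approximated pointwise within $1/3$ by a polynomial of degree $O(\sqrt t)$ (Reichardt 2011; Beals et al. 2001). Composition with a univariate amplification polynomial gives error $\delta$ and degree $D=O(\sqrt t\log(1/\delta))$. Write the result as a multilinear polynomial in $\pm1$ variables. It is bounded by $2$ on the cube, so each of its at most $(t+1)^D$ coefficients is at most $2$ in absolute value. Each variable is replaced by a function $1-2h$ of norm at most $3K_1$. The resulting norm is at most $2\big(3K_1(t+1)\big)^D$. □

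**Corollary 1** *Fix $c\in(0,1)$ and let the attributes be binary. For every $P$, in time $2^{O(N/\log\log N)}$ and with probability at least $0.9$, one obtains a model with the following property. Whenever $\varepsilon(1-\beta)\nu\ge2^{-N^{1-c}}$, its empirically best threshold has $F_\beta$ measure at least*

$$\max_{h\ \mathrm{halfspace}}F_\beta(h)-\varepsilon,$$

*and at least the expected $F_\beta$ measure of every linear model, minus $\varepsilon$. The error rate of $h_{1/2}$ exceeds that of the best halfspace by at most $2^{-N^{1-c}}$. For $B=N^{o(1)}$ the same holds in time $2^{o(N)}$.*

*Proof* Take $K=K_1$ and $\delta=2^{-N^{1-c}}/14$. Then $\log(N/L)=c\log N-O(1)$, and Theorem 1 applies for large $N$. □

**Corollary 2** *Fix $c\in(0,1)$, let the attributes be binary, and let $1/\delta$ be polynomial in $N$. Guarantees (a) and (b) hold in time $2^{O(N/\log\log N)}$ against all trees and networks of Proposition 1(ii) with $t\le N^{1-c}$. They hold in the same time against all formulas over at most $N^{2-c}$ leaves that are halfspaces, in particular against intersections of that many halfspaces. For trees and networks with $t=o(N/\log N)$ they hold in time $2^{o(N)}$.*

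*Proof* In the first two cases $L=O(N^{1-c/2}\log^2N)$. In the last case $L=o(N)$. □

## 5 The features

Put

$$b=\log(2B),\qquad a=\Big\lfloor\tfrac12\log\frac NL\Big\rfloor,\qquad k=\Big\lceil\frac{2N}{\ln(1+a/b)}\Big\rceil .$$

There will be $a$ rounds of elimination, each using a table with at most $2^k$ rows.

We have $a\ge1$ and $a\ge\frac14\log(N/L)$, so concavity of the logarithm gives $k=O(\Gamma)$. Also $4^a\le N/L$ and $2^a\ge\ln(1+a/b)$, whence

$$2^aL\le N2^{-a}\le k. \tag{2}$$

In particular $N$, $K$ and $1/\delta$ are all at most $2^k$.

**The blocks** We have

$$\sum_{j=1}^a\Big\lfloor\frac{k}{b+j-1}\Big\rfloor\ \ge\ k\ln(1+a/b)-a\ \ge\ N.$$

We can therefore partition the attributes into blocks $J_1,\dots,J_a$, some possibly empty, with $|J_j|\le k/(b+j-1)$. This harmonic sum is the source of the factor $\log\log N$.

Let $I_0=\{0,\dots,B\}$, and let $I_j$ be the set of differences of two elements of $I_{j-1}$. Then $|I_j|=2^jB+1\le2^{b+j}$. Define

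$$\mathcal X_j=\{z\in I_j^N:\ z\text{ vanishes on }J_1\cup\dots\cup J_j\}.$$

Thus $\mathcal X_0=\mathcal X$ and $\mathcal X_a=\{0\}$. The *key* of $z\in\mathcal X_{j-1}$ is its restriction to $J_j$. There are at most $2^{(b+j-1)|J_j|}\le2^k$ keys. If $z,z'\in\mathcal X_{j-1}$ have the same key, then $z-z'\in\mathcal X_j$.

**Table features** We define classes $\mathcal T_j$ of functions $\mathcal X_j\to\{-1,1\}$, going backwards. The class $\mathcal T_a$ contains only the constant $1$. A member of $\mathcal T_{j-1}$ is specified by a function $g'\in\mathcal T_j$ and a table. For each key $u$ the table holds a sign $\theta_u$ and a vector $z_u\in\mathcal X_{j-1}$ with key $u$. The function is

$$g(z)=\theta_u\,g'(z-z_u),\qquad\text{where $u$ is the key of }z. \tag{3}$$

The members of $\mathcal T_0$ are our features. Each is evaluated by $a$ table look-ups and subtractions. A row of a table can be filled in at most $2^{1+N(a+b)}$ ways, so for every $j$

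$$\log|\mathcal T_j|\ \le\ \Lambda:=2^k\,a\,\big(1+N(a+b)\big)=2^{O(k)}. \tag{4}$$

Finally put

$$\gamma=\delta/K,\qquad\alpha=(\gamma/2)^{2^a}.$$

By (2) we have $\alpha\ge2^{-k}$. Since $a\ge1$, we also have $\alpha\le\delta/8$.

The following proposition is the core of the proof. It says that a correlation with any exponential can be converted into a correlation with a table feature. For a list or a distribution $S$ of pairs $(z,r)$, we write $\mathbb E_S$ for the average over $S$.

**Proposition 2** *There is a randomized procedure that takes a list $S_0$ of $m$ pairs $(z,r)\in\mathcal X\times[-1,1]$ and a number $\eta\in(0,1/2)$, runs in time polynomial in $m$, $2^k$ and $\log(1/\eta)$, and returns $g\in\mathcal T_0$. If*

$$\big|\mathbb E_{S_0}[r\,e^{\mathrm i\xi\cdot z}]\big|\ge\gamma\quad\text{for some }\xi\in\mathbb R^N, \tag{5}$$

*then $\mathbb E_{S_0}[r\,g(z)]\ge\alpha$ with probability at least $1-\eta$.*

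*Proof* Let $\zeta=\alpha/a$ and $M=\lceil2\zeta^{-2}(\Lambda+\ln(4a/\eta))\rceil$.

*Forward pass.* For $j=1,\dots,a$ we build a list $S_j$ in $\mathcal X_j\times[-1,1]$. Sort $S_{j-1}$ into buckets by key, and let $\mu_u$ be the fraction of the entries that lie in bucket $u$. Define a distribution $D_j$ as follows. Choose bucket $u$ with probability $\mu_u$. Draw two entries $(z,r)$ and $(z',r')$ from it, uniformly and independently, with replacement. Output

$$(z-z',\ rr').$$

The list $S_j$ consists of $M$ independent draws from $D_j$.

Fix a $\xi$ satisfying (5). It is used only in the analysis. Conditionally on $S_{j-1}$, apply Hoeffding's inequality to the function $r\cos(\xi\cdot z)$ and to the functions $r\,g(z)$ with $g\in\mathcal T_j$. All of them take values in $[-1,1]$. By (4), outside an event of probability at most

$$2a\,(2^\Lambda+1)\,e^{-M\zeta^2/2}\le\eta,$$

the following holds for every $j$:

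$$\text{the averages of each of these functions under $S_j$ and $D_j$ differ by at most }\zeta. \tag{6}$$

Assume (6) from now on.

Let $\phi_u$ be the average of $re^{\mathrm i\xi\cdot z}$ over bucket $u$ of $S_{j-1}$. The two entries are independent given the bucket, and $r'$ is real. Hence

$$\mathbb E_{D_j}[re^{\mathrm i\xi\cdot z}]=\sum_u\mu_u|\phi_u|^2\ \ge\ \Big|\sum_u\mu_u\phi_u\Big|^2=\big|\mathbb E_{S_{j-1}}[re^{\mathrm i\xi\cdot z}]\big|^2. \tag{7}$$

Put $\gamma_j=2(\gamma/2)^{2^j}$. Then $\gamma_0=\gamma$, $\gamma_{j-1}^2=2\gamma_j$ and $\gamma_j\ge\gamma_a=2\alpha\ge\zeta$. By (5), (6), (7) and induction,

$$\mathbb E_{S_j}[r\cos(\xi\cdot z)]\ \ge\ \gamma_{j-1}^2-\zeta\ \ge\ \gamma_j\qquad(1\le j\le a).$$

All vectors in $S_a$ are zero. With $g_a=1$ we conclude that

$$\mathbb E_{S_a}[r\,g_a(z)]\ge2\alpha. \tag{8}$$

*Backward pass.* Suppose that $g_j\in\mathcal T_j$ has been constructed. For a vector $z'$ in bucket $u$ of $S_{j-1}$, let $H_u(z')$ be the average of $r\,g_j(z-z')$ over the entries $(z,r)$ of that bucket. Choose $z_u$ in the bucket to maximize $|H_u|$, and choose the sign $\theta_u$ so that $\theta_uH_u(z_u)=|H_u(z_u)|$. For an empty bucket take $\theta_u=1$, and let $z_u$ be $u$ padded with zeros. Define $g_{j-1}$ by (3) with $g'=g_j$.

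Since $|r'|\le1$,

$$\begin{aligned}
\mathbb E_{S_{j-1}}[r\,g_{j-1}(z)]&=\sum_u\mu_u\,|H_u(z_u)|\\
&\ge\sum_u\mu_u\operatorname*{avg}_{(z',r')\text{ in bucket }u}r'H_u(z')\\
&=\mathbb E_{D_j}[r\,g_j(z)]\ \ge\ \mathbb E_{S_j}[r\,g_j(z)]-\zeta .
\end{aligned}$$

The function $g_j$ depends on the lists. The last step is nevertheless valid, because (6) holds for all of $\mathcal T_j$. Starting from (8), after $a$ such steps we get

$$\mathbb E_{S_0}[r\,g_0(z)]\ge2\alpha-a\zeta=\alpha.$$

The procedure returns $g_0$. Each backward step fills at most $2^k$ rows and evaluates $g_j$ at most $\max(m,M)^2$ times. Since $M=2^{O(k)}\log(1/\eta)$, the time bound follows. □

## 6 Algorithm

We now combine Proposition 2 with likelihood ascent. Put

$$R=\lceil\alpha^{-2}\rceil,\qquad W=(2^\Lambda+4R+5)^{R+1},\qquad m=\Big\lceil2\delta^{-2}\ln\big(80(W+2/\delta)\big)\Big\rceil .$$

Both $R$ and $m$ are $2^{O(k)}$.

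**Algorithm 1** Global $F_\beta$ maximizer

1. Draw $m$ training examples $(x_i,y_i)$ and set $s=0$.
2. Set $p=\sigma(s)$ and $r_i=y_i-p(x_i)$.
3. Run the procedure of Proposition 2 on the list $(x_i,r_i)$ with $\eta=1/(20R)$.
4. Take as candidate features its output and the functions $\pm\mathbb 1[s>j\alpha]$ for integers $-R-1\le j\le R$.
5. If some candidate $g$ has $\hat{\mathbb E}[(y-p)g]\ge\alpha$, replace $s$ by $s+\alpha g$ and go to Step 2. Otherwise return $p$.

*Proof of Theorem 1* The proof has four parts.

*Convergence of the algorithm.* By (1), every update increases the log-likelihood by at least $7\alpha^2/8$. The total increase is at most $\ln2$. So there are fewer than $0.8\alpha^{-2}$ updates, and Step 3 is executed at most $R$ times. The running time is $2^{O(k)}$. The model is evaluated at a new point by recomputing the successive scores, which also takes time $2^{O(k)}$.

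The score takes values in $\alpha\mathbb Z\cap[-R\alpha,R\alpha]$. Hence every classifier $h_\tau$ is among the candidates of Step 4, with both signs.

*Optimality on the training set.* With probability at least $0.95$, every call in Step 3 whose input satisfies (5) succeeds. In that case (5) must fail in the last iteration. The final model therefore satisfies

$$\big|\hat{\mathbb E}[(y-p)e^{\mathrm i\xi\cdot x}]\big|<\gamma\quad\text{for all }\xi,\qquad\big|\hat{\mathbb E}[(y-p)h_\tau]\big|<\alpha\quad\text{for all }\tau.$$

Let $h\in\mathcal C(K,\delta)$. Expanding its approximation in exponentials gives

$$|\hat{\mathbb E}[(y-p)h]|\le K\gamma+\delta=2\delta.$$

Moreover $(p-\tau)h\le(p-\tau)h_\tau$ pointwise, because $0\le h\le1$. Writing $\hat U_\tau$ for the empirical utility, we obtain

$$\hat U_\tau(h)\le\hat{\mathbb E}[(p-\tau)h]+2\delta\le\hat{\mathbb E}[(p-\tau)h_\tau]+2\delta\le\hat U_\tau(h_\tau)+3\delta. \tag{9}$$

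*Generalization.* In each iteration the algorithm picks a member of $\mathcal T_0$, picks one of $4R+4$ signed thresholds of the current score, or stops. These choices and one final threshold determine $h_\tau$ as a function on $\mathcal X$. So all possible classifiers $h_\tau$ lie in a set of at most $W$ functions that does not depend on the sample.

Take a grid of at most $2/\delta$ points $\tau_j\in[0,1]$ such that every $\tau$ is within $\delta/2$ of a grid point. For each $j$ fix $f_j\in\mathcal C(K,\delta)$ whose utility $U_{\tau_j}$ is within $\delta$ of the supremum over that class. The $f_j$ depend only on $P$. Utilities are $1$-Lipschitz in $\tau$, so for each $\tau$ there is a $j$ with

$$U_\tau(f_j)\ge\sup_{h\in\mathcal C(K,\delta)}U_\tau(h)-2\delta. \tag{10}$$

By Hoeffding's inequality and the choice of $m$, with probability at least $0.95$,

$$|\hat U_\tau(f)-U_\tau(f)|\le\delta \tag{11}$$

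for $\tau\in\{0,1\}$ and for every $f$ among the $W$ functions and the $f_j$. Utilities are affine in $\tau$, so (11) then holds for all $\tau\in[0,1]$. Combining (9), (10) and two applications of (11) proves (a).

*The choice of the threshold.* Let $h\in\mathcal C(K,\delta)$ and $\tau=\beta F_\beta(h)$. By (a) and Lemma 1,

$$F_\beta(h_\tau)\ge F_\beta(h)-\frac{7\delta}{(1-\beta)\nu}.$$

Consider any threshold classifier $f$ of the model, and write $F_\beta(f)=A/D$ as in Sect. 3. We have $A=U_0(f)$, $\mathbb E[f]=U_0(f)-U_1(f)$ and $\nu=U_0(1)$. The constant $1$ is itself a threshold classifier. By (11) the empirical versions satisfy $|\hat A-A|\le\delta$ and $|\hat D-D|\le2\delta$. Let $\hat F=\hat A/\hat D\in[0,1]$, with $0/0=0$. Then

$$|\hat F-F_\beta(f)|=\frac{|\hat F(D-\hat D)+\hat A-A|}{D}\le\frac{3\delta}{(1-\beta)\nu}.$$

Choosing the empirically best threshold loses at most twice this amount, which proves (b). □

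Exact real arithmetic is not needed. If the residuals are computed to within $\alpha/100$, each update still gains more than $0.86\alpha^2$, and there are still at most $R$ iterations. Since $\alpha\le\delta/8$, inequality (9) is unchanged.

**The weights** Dimitroff et al. (2015) proposed the class-wise weight $(1-\beta F)/(\beta F)$ for the positive examples, as an approximation to their instance-wise weights. They also suggested "targeting", in which $F$ is set to a desired value in advance. With induced features this rule reaches every attainable target.

Let $P_w$ be the distribution obtained by multiplying the probability of each positive example by $w$ and renormalizing. The likelihood under $P_w$ is the class-weighted likelihood, up to a constant factor. Rejection sampling from $P$ simulates $P_w$ with an expected overhead of at most $\max(w,1/w)$.

**Corollary 3** *Let $0<\beta<1$ and $0<F\le F_\beta(h)$ for some $h\in\mathcal C(K,\delta)$. Run Algorithm 1 on $P_w$ with $w=(1-\beta F)/(\beta F)$. With probability at least $0.9$, the maximum a posteriori classifier satisfies, under $P$,*

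$$F_\beta(h_{1/2})\ge F-\frac{14\,\delta}{(1-\beta)\nu}.$$

*Proof* Put $\tau=\beta F=1/(1+w)$ and $Z=w\nu+1-\nu\le1+w$. The utility of a classifier $f$ under $P_w$ at level $1/2$ is

$$\frac{\mathbb E[(wy-(1-y))f]}{2Z}=\frac{1+w}{2Z}\,U_\tau(f).$$

Theorem 1(a) therefore gives $U_\tau(h_{1/2})\ge U_\tau(h)-14\delta$. Apply Lemma 1. □

## 7 Limits and merits of weights and induced features

Theorem 1 enlarges the feature set, and it is subexponential only when the attributes take few values. We show that, under standard hardness assumptions, both restrictions are necessary.

**Weights alone** Suppose that the unweighted likelihood of the linear model has a maximizer $\hat p$, and let $p$ be any linear model. The positive weights

$$w_i=\frac{y_i-\hat p(x_i)}{y_i-p(x_i)}$$

make the weighted gradient at $p$ equal to the unweighted gradient at $\hat p$, which is zero. So every linear model is a weighted maximum likelihood estimator, and finding the right weights is as hard as finding the right model.

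The next proposition is a reduction of a familiar type (Höffgen et al. 1995). We use the fact that, under the randomized exponential time hypothesis, no randomized $2^{o(N)}$ algorithm computes the independence number of a graph on $N$ vertices (Impagliazzo et al. 2001). In our parametrization, $F_{1/2}$ is the balanced $F$ measure.

**Proposition 3** *Assume the randomized exponential time hypothesis. Given a training set with $N$ binary attributes and $O(N^4)$ examples, no $2^{o(N)}$ algorithm finds a halfspace whose $F_{1/2}$ measure is within $1/(3N)$ of the optimum. The same holds for linear models and the expected $F_{1/2}$ measure.*

*Proof* Given a graph, take the unit vectors $e_1,\dots,e_N$ as positive examples. As negative examples take $N^2$ copies of $0$, and $N^2$ copies of $e_i+e_j$ for each edge $ij$.

A halfspace that accepts a negative example has $F_{1/2}\le2/(N+2)$. If $\mathbb 1[v>0]$ accepts none, then the accepted vertices are independent, since $v(e_i+e_j)=v(e_i)+v(e_j)-v(0)$. Conversely, for an independent set $I$, the function

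$$v(x)=2\sum_{i\in I}x_i-2\sum_{i\notin I}x_i-1$$

accepts exactly the examples $e_i$ with $i\in I$. Its $F_{1/2}$ measure is $2|I|/(N+|I|)$, which is at least $2/(N+1)$ if $I$ is nonempty.

The optimum is therefore $2t/(N+t)$, where $t$ is the independence number. These values are at least $1/(2N)$ apart, so the approximation determines $t$.

Finally, a linear model is a mixture of its threshold halfspaces. As $F_{1/2}$ is a ratio of affine functions of the classifier, one of these halfspaces is at least as good as the model. Conversely, every halfspace is a limit of linear models. The second statement thus reduces to the first. □

**The range of the attributes** In the learning with errors problem (Regev 2009) one receives independent pairs $(\mathbf a,a_0)\in\mathbb Z_q^n\times\mathbb Z_q$ with $\mathbf a$ uniform. In the *null* case $a_0$ is uniform and independent of $\mathbf a$. In the *planted* case $a_0=\mathbf a\cdot\mathbf s+e \bmod q$. Here $\mathbf s$ is a uniformly random secret shared by all pairs, and we take $e$ to be a rounded Gaussian of standard deviation $q/100$.

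By *exponential hardness* we mean the following assumption. There are $c_0>0$ and a polynomially bounded $q=q(n)\ge n$ such that, for all large $n$, no circuit of size $2^{c_0n}$ distinguishes the two cases with advantage $1/3$. The circuit may read as many pairs as its size allows.

**Theorem 2** *Assume that learning with errors is exponentially hard. There is a constant $C$ with the following property. Suppose that an algorithm, for every $P$ on $\{0,\dots,B\}^N\times\{0,1\}$ with $\nu=1/3$, returns with probability $0.9$ a classifier of any form whose $F_{1/2}$ measure is at least that of the best halfspace minus $N^{-C}$. Then its running time, including evaluation of the classifier, is*

$$2^{\Omega(N\log(B+1)/\log N)}.$$

*Consequently, this task can be solved in time $2^{o(N)}$ if and only if $B=N^{o(1)}$.*

*Proof* Let $n=\lfloor c_1N\log(B+1)/\log N\rfloor$. Represent residues by $0,\dots,q-1$, and write each entry of $(\mathbf a,a_0)$ in base $B+1$. This takes $O(\log N/\log(B+1))$ digits per entry. For a small enough constant $c_1$, the digits and one extra *flag* attribute fit into $N$ attributes. Unused attributes are set to zero.

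Define $P$ as the following mixture.

- With probability $1/9$, output a positive example with flag $1$ and all other attributes zero.
- With probability $2/9$, output a positive example with flag $0$ that encodes a pair from the unknown source.
- With probability $6/9$, output a negative example with flag $0$ that encodes a uniform pair.

Then $\nu=1/3$. If a classifier accepts the three parts with probabilities $t_0$, $t_+$ and $t_-$, then

$$F_{1/2}=\frac{2(t_0+2t_+)}{3+t_0+2t_++6t_-}. \tag{12}$$

In the null case $t_+=t_-$, and (12) is at most $1/2$ for every classifier.

In the planted case consider the integer $v=a_0-\mathbf a\cdot\mathbf s\in[-nq^2,q]$. It is a linear function of the digits. For large $n$, the event that $v$ is within $q/8$ of a multiple of $q$ has probability at least $3/4$ for a planted pair and at most $1/2$ for a uniform pair. This event is a disjoint union of at most $nq+2$ intervals of values of $v$. On one of them the planted probability exceeds the uniform probability by at least $1/(4(nq+2))$.

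The indicator of an interval is a sum of two halfspaces minus $1$. So some halfspace has

$$t_+-t_-\ge\Delta:=\frac1{8(nq+2)}.$$

Giving the flag a large coefficient makes $t_0=1$ and leaves $t_+$ and $t_-$ unchanged. By (12),

$$F_{1/2}-\frac12=\frac{3(t_+-t_-)}{2(2+t_++3t_-)}\ge\frac\Delta4 .$$

Choose $C$ with $N^{-C}\le\Delta/8$. In the planted case the algorithm reaches $1/2+\Delta/8$ with probability $0.9$. In the null case it cannot exceed $1/2$. Testing its output on $O(\Delta^{-2})$ fresh examples distinguishes the two cases with advantage more than $1/3$. Simulation by a circuit has polynomial overhead, so the running time is $2^{\Omega(n)}$.

If $B\ne N^{o(1)}$, this bound is $2^{\Omega(N)}$ for infinitely many $N$. If $B=N^{o(1)}$, Corollary 1 gives time $2^{o(N)}$. □

When $B$ is a fixed positive power of $N$, Theorem 1 gives $\Gamma=O(N)$ for this task. Its complexity is then $2^{\Theta(N)}$ under the same assumption.

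## 8 Conclusions and future work

The main result is that, on binary attributes, the best $F_\beta$ measure of any linear classifier can be matched in subexponential time under every distribution. The method is likelihood ascent on induced features. One run serves all trade-offs through its acceptance threshold, and the class-wise weights of Dimitroff et al. (2015) reach any attainable target. Under the stated assumptions, weights on the original attributes cannot do this, and no method can once the attributes take $N^{\Omega(1)}$ values.

Three questions remain open. For binary attributes and inverse polynomial error, the optimal exponent lies between $N/\log N$ (conditionally) and $N/\log\log N$, and we have not closed this gap. The lower bound of Theorem 2 uses inverse polynomial error, so a much faster algorithm may exist for constant error, perhaps even for real attributes. Finally, we do not know whether subexponential time is compatible with a polynomial number of examples.
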